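# The price of nested monomials in extended formulations of matroid polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Fischer and McCormick (Math Program 169:417–446, 2018) described the polytope that arises from a matroid polytope by linearising $l$ nested monomials. A disjunction shows that its extension complexity is at most $l+1$ times that of the matroid polytope. We prove that this factor is best possible whenever the smallest degree and all differences between consecutive degrees are at least five. For arbitrary degrees the worst-case factor is still at least $(l+1)/5$. There are matroids on $n$ elements whose polytopes have extended formulations of size $5n$, while the linearised polytopes need size $\Omega(n^2/\log n)$. This is optimal up to the logarithm. These examples rest on a counting argument. Using a recent lower bound for the spanning tree polytope, we also approach the factor $l+1$ with explicit graphic matroids and monomials of growing degree. In contrast, every graph $(W,E)$ admits a linearised formulation of size $O(|W||E|\log(l+1))$, so on complete graphs the disjunction is far from optimal for large $l$.

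## 1 Introduction

Many polytopes of combinatorial optimisation have exponentially many facets but are projections of polytopes with few facets. A standard example is the forest polytope of a graph $(W,E)$, which has an extended formulation with $O(|W||E|)$ inequalities [14]. Non-linear monomials in the objective function are usually replaced by new variables, and the resulting polytope then needs a formulation of its own.

In this paper we ask how much larger that formulation has to be for a matroid with a chain of $l$ nested monomials. The vector of monomials takes only $l+1$ values, so essentially one copy of the original formulation per value suffices. All these copies describe parts of the same matroid polytope, and the inequalities that are needed are just lifted rank inequalities. One might therefore expect that most of the copies can be saved. We show that in general they cannot.

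The study of a single linearised quadratic monomial goes back to Buchheim and Klein [3], see also [8]. Fischer, Fischer and McCormick [9] obtained a complete description for arbitrary matroids and nested monomials. Other families of monomials are treated in [10] and, under cardinality constraints, in [4]. Concerning size, Rothvoß [16] showed that some matroid polytopes need exponentially large formulations, and a near-cubic lower bound for the spanning tree polytope was obtained recently [19]. Such bounds pass to the linearised polytope by projection, but they do not measure the cost of the monomials. We are not aware of an earlier lower bound on that cost.

Conforti, Di Summa and Faenza [5] proved that Balas' formulation [2] for a union of general polytopes is optimal with respect to the number of additional variables. We count inequalities instead. For unrelated polytopes it is easy to make these counts add up. The difficulty here is that all pieces come from one matroid polytope, which must be hardly more complex than a single piece.

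We now fix the setting and refer to [15] for matroid theory. Let $M=(E,\mathcal I)$ be a matroid with rank function $r$ and closure operator $\operatorname{cl}$. We write $\chi^S$ for the characteristic vector of a set $S$ and put $x(S)=\sum_{e\in S}x_e$. By Edmonds [6],
$$P_M:=\operatorname{conv}\{\chi^I: I\in\mathcal I\}=\{x\in\mathbb R^E_+: x(T)\le r(T),\ T\subseteq E\}.$$
Let $\bar E=\{e_1,\dots,e_k\}\subseteq E$, and let $K=\{k_1,\dots,k_l\}$ with $2\le k_1<\dots<k_l=k$ be the set of degrees. We put $k_0=0$ and $\bar E_j=\{e_1,\dots,e_{k_j}\}$. As in [9] we assume that
$$M\text{ has no loops and }\bar E\in\mathcal I. \tag{1}$$
The linearised polytope is
$$P_M^{\bar E,K}=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^E\times\{0,1\}^K: x\in P_M,\ y_{k_j}=\prod_{e\in\bar E_j}x_e,\ j=1,\dots,l\Big\}.$$

**Theorem 1** (Fischer, Fischer and McCormick [9, Lemma 8 and Theorem 20]) *The polytope $P_M^{\bar E,K}$ is described by $|E|+2l$ non-negativity and linearisation constraints together with the extended rank inequalities*
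$$x(T)+\sum_{j=1}^l\beta_j(T)\,y_{k_j}\le r(T),\qquad T\subseteq E, \tag{2}$$
*where $\beta_j(T)=|(\bar E_j\setminus\bar E_{j-1})\setminus T|+r(T\cup\bar E_{j-1})-r(T\cup\bar E_j)$.*

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. Its *size* is the number of inequalities, and the minimum size is the *extension complexity* $\operatorname{xc}(P)$. Passing to an affine image does not increase $\operatorname{xc}$. Passing to a proper non-empty face decreases it by at least one, because the preimage of that face is a proper face of the extension. The *non-negative rank* $\operatorname{rk}_+(S)$ of a matrix $S$ is the least number of non-negative rank-one matrices with sum $S$.

**Theorem 2** (Yannakakis [18]) *Let $P$ be a polytope of positive dimension, given by a linear system, and let $S$ be the matrix of the slacks of its inequalities at the vertices of $P$. Then $\operatorname{xc}(P)=\operatorname{rk}_+(S)$.*

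The quantity we want to determine is the worst-case factor
$$\varphi(K):=\sup\frac{\operatorname{xc}(P_M^{\bar E,K})}{\operatorname{xc}(P_M)},$$
where the supremum ranges over all $M$ and $\bar E$ satisfying (1). Let $\nu_g(K)$ be the largest size of a subset of $K\cup\{0\}$ whose members differ pairwise by at least $g$. The following upper bound is a routine application of disjunctive programming.

**Proposition 3** *For every $K$ we have $\varphi(K)\le\nu_2(K)\le l+1$.*

*Proof* Put $\kappa_0=0$ and, as long as possible, let $\kappa_{i+1}$ be the least member of $K$ that is at least $\kappa_i+2$. This gives $\kappa_0,\dots,\kappa_t$ with $2\le t+1\le\nu_2(K)$. Let $P_i$ consist of all $x\in P_M$ with $x_{e_1}=\dots=x_{e_{\kappa_i}}=1$ and, if $i<t$, with $x_{e_1}+\dots+x_{e_{\kappa_{i+1}}}\le\kappa_{i+1}-1$. Each $P_i$ is a face of a matroid intersection polytope and hence integral [6]. Every independent set lies in some $P_i$.

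On the vertices of $P_i$, a monomial of degree at most $\kappa_i$ equals $1$, a monomial of degree $\kappa_i+1$ equals $x_{e_{\kappa_i+1}}$, and all other monomials vanish. So $P_M^{\bar E,K}$ is the convex hull of affine images of $P_0,\dots,P_t$. Balas' theorem [2], in the form of [17, Proposition 3.1.1], bounds its extension complexity by $\sum_i\max\{\operatorname{xc}(P_i),1\}$.

Let $s=\operatorname{xc}(P_M)\ge3$. Then $\operatorname{xc}(P_0)\le s+1$. For $i\ge1$ we pass to a proper face at least twice and add at most one inequality, so $\operatorname{xc}(P_i)\le s-1$. The sum is at most $(t+1)s$. □

The rest of the paper is organised as follows. In Sect. 2 we find a block-triangular pattern among the slacks of (2). In Sect. 3 we prove our main result,
$$\nu_5(K)\le\varphi(K)\le\nu_2(K),$$
which gives $\varphi(K)=l+1$ whenever $k_j-k_{j-1}\ge5$ for all $j$. We also show there that nested monomials can raise a linear extension complexity to an almost quadratic one. Sect. 4 contains lower and upper bounds for graphic matroids, and Sect. 5 lists the cases that remain open. A counting argument is deferred to the Appendix.

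## 2 Slack structure of $P_M^{\bar E,K}$

We start with a measure for the complexity of a single matroid.

**Definition 4** Let $N$ be a matroid on a set $V$ with rank function $r_N$. Let $S_N$ be the matrix with entries $r_N(X)-|X\cap B|$, where $X\subseteq V$ and $B$ is a basis of $N$. We put $h(N):=\operatorname{rk}_+(S_N)$.

So there are vectors $u_X,w_B\in\mathbb R_+^{h(N)}$ with
$$|X\cap B|+u_X^\top w_B=r_N(X)\quad\text{for all }X\subseteq V\text{ and all bases }B. \tag{3}$$
If $N$ has at least two bases, then $h(N)$ is the extension complexity of its base polytope by Theorem 2.

The *level* of $I\in\mathcal I$ is the largest $j\in\{0,\dots,l\}$ with $\bar E_j\subseteq I$. We write $\sigma(T,I)$ for the slack of inequality (2) for $T$ at the vertex belonging to $I$.

**Observation 5** *If $I$ has level $j$, then $\sigma(T,I)=r(T\cup\bar E_j)-|I\cap(T\cup\bar E_j)|$.*

*Proof* The sum $\beta_1(T)+\dots+\beta_j(T)$ telescopes to $|\bar E_j\setminus T|+r(T)-r(T\cup\bar E_j)$. Moreover, $|I\cap T|+|\bar E_j\setminus T|=|I\cap(T\cup\bar E_j)|$. □

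Lifting thus turns some positive slacks of the ordinary rank inequalities into zeros. These zeros can prevent different levels from sharing any part of a formulation.

**Lemma 6** *Let $R,F_0,\dots,F_l$ be pairwise disjoint subsets of $E\setminus\bar E$. For $j=0,\dots,l$ put*
$$Z_j=R\cup\bar E_j\cup F_{j+1}\cup\dots\cup F_l,\qquad N_j=(M/Z_j)|F_j.$$
*Suppose that $F_0\cup\dots\cup F_{j-1}\subseteq\operatorname{cl}(Z_j\cup F_j)$ for all $j$. Then*
$$\operatorname{xc}(P_M^{\bar E,K})\ge\operatorname{rk}_+(\sigma)\ge\sum_{j=0}^l h(N_j).$$

*Proof* The first inequality follows from Theorems 1 and 2. For the second, extend $\bar E_i$ to a basis $A_i$ of $Z_i$. We consider the rows and columns
$$T_{j,X}=R\cup X\cup F_{j+1}\cup\dots\cup F_l\quad(X\subseteq F_j),\qquad I_{i,B}=A_i\cup B\quad(B\text{ a basis of }N_i).$$
The set $I_{i,B}$ is a basis of $Z_i\cup F_i$. It meets $\bar E$ exactly in $\bar E_i$, so it has level $i$.

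If $i=j$, then $T_{j,X}\cup\bar E_j=Z_j\cup X$, and Observation 5 gives
$$\sigma(T_{j,X},I_{j,B})=r(Z_j\cup X)-r(Z_j)-|X\cap B|=S_{N_j}(X,B).$$
If $i>j$, then
$$Z_i\cup F_i\subseteq T_{j,X}\cup\bar E_i\subseteq\operatorname{cl}(Z_i\cup F_i).$$
Hence $I_{i,B}$ is a basis of $T_{j,X}\cup\bar E_i$, and the slack is zero.

So our submatrix is block-triangular with diagonal blocks $S_{N_0},\dots,S_{N_l}$. Write it as a sum of non-negative rank-one matrices. A summand with positive entries in two diagonal blocks $j<i$ would have a positive entry in the zero block $(j,i)$. Hence each summand meets at most one diagonal block, and block $j$ is met by at least $h(N_j)$ summands. □

**Remark 7** Only the inequalities (2) were used. Consider any linear system with $s$ inequalities whose projection contains $P_M^{\bar E,K}$ and satisfies (2). By Farkas' lemma, each slack of (2) is a non-negative combination of its $s$ slacks and the constant $1$. Hence $s\ge\operatorname{rk}_+(\sigma)-1$. Up to this loss of one, Lemma 6 therefore applies to every relaxation that implies the extended rank inequalities.

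## 3 Extension complexity of $P_M^{\bar E,K}$

We now construct a matroid $M$ in which all minors $N_j$ of Lemma 6 are copies of one complex matroid $N$, while a single factorisation (3) suffices for all of $P_M$. To keep the degrees small, we need $N$ to have small rank.

Let $|V|=m$ and $2\le q\le m-2$. Let $\mathcal C$ be a family of $q$-subsets of $V$ that meet pairwise in at most $q-2$ elements. Then
$$r_N(X)=\begin{cases}q-1,&X\in\mathcal C,\\ \min\{|X|,q\},&\text{otherwise},\end{cases}$$
is the rank function of a *sparse paving* matroid $N$ [13,15].

**Lemma 8** *For $2\le q\le m-2$ there is a sparse paving matroid $N$ of rank $q$ on $m$ elements such that $d=m+h(N)$ satisfies*
$$d^2\log_2(4d^3)\ge\frac1m\binom mq.$$
*In particular, $h(N)=\Omega(m^{3/2}/\sqrt{\log m})$ for $q=4$, and $h(N)\ge2^{m/3}$ for $q=\lfloor m/2\rfloor$ and large $m$.*

The proof is Rothvoß's counting argument [16], with a rounding coarse enough to work in fixed rank. It is given in the Appendix. We also need a classical construction.

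**Theorem 9** (Higgs [12], see also [15, Sect. 7.3]) *Let $r',r''$ be matroid rank functions on the same set such that $r'-r''$ is non-decreasing, and let $t\in\mathbb N_0$. Then $\min\{r',r''+t\}$ is a matroid rank function.*

**Definition 10** Let $N$ be a sparse paving matroid as above and let $l\ge1$. Take pairwise disjoint sets $F_0,\dots,F_l,D_0,\dots,D_l$, where each $F_j$ is a copy of $V$ and $|D_j|=q+1$. We identify subsets of $F_j$ with subsets of $V$. Put $G_j=F_j\cup D_j$ and $E=G_0\cup\dots\cup G_l$, so that
$$n:=|E|=(l+1)(m+q+1).$$
For $X\subseteq F_j$, $Y\subseteq D_j$ and $T\subseteq E$ define
$$r_j(X\cup Y)=\min\big\{\min\{|X|,q+1\}+|Y|,\ r_N(X)+q+1\big\}, \tag{4}$$
$$r(T)=\min\Big\{\sum_{j=0}^l r_j(T\cap G_j),\ q+\sum_{j=0}^l\min\{|T\cap G_j|,q+1\}\Big\}. \tag{5}$$
The monomials are given by $\bar E_j=D_1\cup\dots\cup D_j$, so $k_j=j(q+1)$.

Informally, an independent set may use $q+1$ elements of each block $G_j$ and $q$ further elements in total. A block sees the family $\mathcal C$ only if it receives all $q$ further elements, and this happens in at most one block at a time.

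**Observation 11** *The function $r$ is the rank function of a matroid $M$ satisfying* (1).

*Proof* The difference $\min\{|X|,q+1\}-r_N(X)$ is $0$ if $X$ is independent in $N$ and $1$ otherwise. So it is non-decreasing, and $r_j$ is a rank function by Theorem 9. Every subset of $G_j$ with at most $q+1$ elements is independent for $r_j$. Therefore
$$r_j(S)-\min\{|S|,q+1\}=\max\{r_j(S)-q-1,0\}$$
is non-decreasing in $S\subseteq G_j$, and Theorem 9 applies to (5). Finally, every set with at most $q+1$ elements in each block is independent in $M$, which gives (1). □

**Lemma 12** *The matroid of Definition 10 satisfies $\operatorname{xc}(P_M^{\bar E,K})\ge(l+1)h(N)$.*

*Proof* We apply Lemma 6 with $R=D_0$, so $Z_j=D_0\cup\dots\cup D_j\cup F_{j+1}\cup\dots\cup F_l$. Let $X\subseteq F_j$. By (4) we have $r_i(D_i)=r_i(F_i)=q+1$ for all $i$, and $r_j(X\cup D_j)=r_N(X)+q+1$. Hence
$$r(Z_j\cup X)=(l+1)(q+1)+r_N(X).$$
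This shows that $N_j$ is a copy of $N$. Also $r(Z_j\cup F_j)=(l+1)(q+1)+q=r(E)$, so the closure condition holds. □

**Lemma 13** *The matroid of Definition 10 satisfies $\operatorname{xc}(P_M)\le h(N)+4n$.*

*Proof* Take $u_X,w_B$ as in (3). Besides $x\in\mathbb R^E$ we use variables $t_j,\mu\in\mathbb R$, $z^j\in\mathbb R^V$ and $w\in\mathbb R^{h(N)}$. With $j$ ranging over $0,\dots,l$, the constraints are
$$0\le x\le1,\qquad x(F_j)\le q+1, \tag{6}$$
$$t_j\ge0,\qquad x(G_j)\le q+1+t_j,\qquad\sum_{i=0}^l t_i\le q, \tag{7}$$
$$0\le z^j\le x|_{F_j},\qquad x(G_j)-z^j(V)\le2q-(q-1)\mu, \tag{8}$$
$$w\ge0,\qquad\sum_{i=0}^l z^i(C)+u_C^\top w=(q-1)\mu\quad(C\in\mathcal C). \tag{9}$$
There are $h(N)+2n+(l+1)(2m+4)+1\le h(N)+4n$ inequalities. We show in two steps that the projection onto $x$ is $P_M$.

**Claim 1** *Every solution satisfies $x\in P_M$.*

*Proof of Claim 1* We bound $x(T)$ by both terms of (5). Constraints (6) and (7) give $x(T\cap G_j)\le\min\{|T\cap G_j|,q+1\}+t_j$. Summing over $j$ yields the second term.

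For the first term it suffices to show $x(X\cup Y)\le r_j(X\cup Y)$ for $X\subseteq F_j$ and $Y\subseteq D_j$. By (6) we have $x(X\cup Y)\le\min\{|X|,q+1\}+|Y|$. It remains to prove $x(X\cup D_j)\le r_N(X)+q+1$. If $X$ is independent in $N$, this follows from $x\le1$. If $r_N(X)=q$, it follows from (7). Otherwise $X\in\mathcal C$, and (8) and (9) give
$$x(X\cup D_j)\le z^j(X)+x(G_j)-z^j(V)\le(q-1)\mu+2q-(q-1)\mu=r_N(X)+q+1.$$

**Claim 2** *For every $I\in\mathcal I$ there is a solution with $x=\chi^I$.*

*Proof of Claim 2* Put $t_j=\max\{|I\cap G_j|-q-1,0\}$. By (5) we have $\sum_j t_j\le q$ and $r_j(I\cap G_j)=|I\cap G_j|$ for all $j$. So (6) and (7) hold.

If $t_j\le q-1$ for all $j$, set $\mu$, $w$ and all $z^j$ to zero. Otherwise $t_j=q$ for one index $j$, and $t_i=0$ for $i\ne j$. Then $r_j(I\cap G_j)=2q+1$, so by (4) the set $I\cap F_j$ contains a basis $B$ of $N$. Put $\mu=1$, $w=w_B$, $z^j=\chi^B$ and $z^i=0$ for $i\neq j$. Then $x(G_i)-z^i(V)\le q+1$ for all $i$, so (8) holds, and (9) follows from (3). □

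We can now prove the main result.

**Theorem 14** *For every set of degrees $K$,*
$$\Big\lceil\frac{l+1}5\Big\rceil\le\nu_5(K)\le\varphi(K)\le\nu_2(K)\le l+1.$$
*In particular, $\varphi(K)=l+1$ if $k_j-k_{j-1}\ge5$ for $j=1,\dots,l$.*

*Proof* The set $\{k_0,k_5,k_{10},\dots\}$ gives the first inequality. By Proposition 3 it remains to show $\varphi(K)\ge\nu:=\nu_5(K)$. For $\nu=1$ this holds because $P_M$ is a projection of $P_M^{\bar E,K}$.

Let $\nu\ge2$. Choose $\kappa_0<\dots<\kappa_{\nu-1}$ in $K\cup\{0\}$ with differences at least five. We may assume $\kappa_0=0$. Take $N$ from Lemma 8 with $q=4$, and let $M$ be the matroid of Definition 10 with $\nu-1$ monomials.

Add $k-5(\nu-1)$ coloops to $M$ and call the result $M'$. Let $\bar E'$ consist of $D_1\cup\dots\cup D_{\nu-1}$ and the new coloops. Order it so that, for every $j$, its first $\kappa_j$ elements are $D_1\cup\dots\cup D_j$ together with $\kappa_j-5j$ coloops.

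Consider the face of $P_{M'}^{\bar E',K}$ on which all new coloops have value $1$. Keeping only the $x$-variables of $M$ and $y_{\kappa_1},\dots,y_{\kappa_{\nu-1}}$ projects this face onto the linearised polytope of $M$. Also, $P_{M'}$ is the product of $P_M$ and a cube. Lemmas 12 and 13 now give
$$\varphi(K)\ge\frac{\operatorname{xc}(P_{M'}^{\bar E',K})}{\operatorname{xc}(P_{M'})}\ge\frac{\nu\,h(N)}{h(N)+4\nu(m+5)+2k}.$$
Since $h(N)/m\to\infty$, the right-hand side tends to $\nu$ as $m\to\infty$. □

For example, a single monomial of degree five can asymptotically double the extension complexity. For the full chain $K=\{2,\dots,k\}$ the worst-case factor lies between $\lfloor k/5\rfloor+1$ and $\lfloor k/2\rfloor+1$.

Next we let the number of monomials grow with the matroid. The cost is then large even if $P_M$ is within a constant factor of the trivial bound $\operatorname{xc}(P_M)\ge|E|+1$.

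**Theorem 15** *For infinitely many $n$ there are a matroid $M$ on $n$ elements and a set $\bar E$ satisfying* (1) *such that, for $K=\{2,\dots,|\bar E|\}$,*
$$\operatorname{xc}(P_M)\le5n\qquad\text{and}\qquad\operatorname{xc}(P_M^{\bar E,K})\ge\frac{n^2}{12\log_2n}.$$

*Proof* Let $m$ be large and $q=\lfloor m/2\rfloor$. By Lemma 8 there is an $N$ with $h:=h(N)\ge2^{m/3}$. Put $b=m+q+1\le2m$ and use Definition 10 with $l+1=\lceil h/b\rceil$. Then $h\le n\le2h$ and $m\le3\log_2n$. Lemma 13 gives $\operatorname{xc}(P_M)\le5n$, and Lemma 12 gives the lower bound
$$(l+1)h=\frac{nh}b\ge\frac{n^2}{4m}\ge\frac{n^2}{12\log_2n}.$$
The polytope of Lemma 12 is a projection of the polytope for the full chain, so the bound carries over. □

By Proposition 3, $\operatorname{xc}(P_M)=O(n)$ always implies $\operatorname{xc}(P_M^{\bar E,K})=O(n^2)$. So Theorem 15 is optimal up to the logarithm.

## 4 Graphic matroids

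The matroids of Sect. 3 are not explicit. In this section we return to forests, the setting of [3,8], and first give explicit examples.

**Definition 16** Let $G$ be a loopless graph with edge set $V$, where $m=|V|\ge2$. The graph $G^{(l)}$ arises by replacing each edge $v$ with $l+1$ internally disjoint paths between its ends, called *branches*. Branch $0$ is a single edge $f_{0,v}$. For $j=1,\dots,l$, branch $j$ consists of two edges $f_{j,v},d_{j,v}$ and a new middle node. Put $F_j=\{f_{j,v}:v\in V\}$ and $D_j=\{d_{j,v}:v\in V\}$. The monomials are given by $\bar E_j=D_1\cup\dots\cup D_j$, so $k_j=jm$.

The graph $G^{(l)}$ has $n=(2l+1)m$ edges. The set $\bar E$ contains just one edge at each middle node, so (1) holds.

**Lemma 17** *Let $N$ and $M$ be the graphic matroids of $G$ and $G^{(l)}$. Then*
$$\operatorname{xc}(P_M^{\bar E,K})\ge(l+1)h(N)\qquad\text{and}\qquad\operatorname{xc}(P_M)\le h(N)+3n.$$

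*Proof* We apply Lemma 6 with $R=\emptyset$. The set $Z_j$ consists of exactly one edge at each middle node. After contracting it, the edges $f_{0,v},\dots,f_{j,v}$ are parallel copies of $v$. Hence $N_j$ is a copy of $N$ and the closure condition holds. This proves the lower bound.

For the upper bound we use variables $z^0,\dots,z^l,b\in\mathbb R^V$ and $w\in\mathbb R^{h(N)}$, and the system
$$0\le x\le1,\qquad z^0=x|_{F_0},\qquad z^j\ge0,\quad z^j\ge x|_{F_j}+x|_{D_j}-\mathbf 1\quad(j=1,\dots,l),$$
$$\sum_{j=0}^l z^j\le b,\qquad w\ge0,\qquad b(X)+u_X^\top w=r_N(X)\quad(X\subseteq V).$$
It has $h(N)+3n$ inequalities.

Let $I$ be a forest of $G^{(l)}$. Put $z^j_v=1$ if $I$ contains all of branch $j$ of $v$, and $z^j_v=0$ otherwise. Then $\sum_j z^j$ is the characteristic vector of a forest of $G$. Extend this forest to a basis $B$. With $x=\chi^I$, $b=\chi^B$ and $w=w_B$ we obtain a solution.

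Conversely, take a solution and an edge set $T$ of $G^{(l)}$. Let $X$ be the set of all $v$ for which $T$ contains a whole branch, and let $c$ be the number of middle nodes incident with $T$. Contracting one edge of $T$ at each such node shows that $r(T)=c+r_N(X)$. Summing over the branches gives
$$x(T)\le c+\sum_{j=0}^l z^j(X)\le c+b(X)\le c+r_N(X)=r(T).$$
So $x\in P_M$. □

We use the known bounds for complete graphs in the following form. The lower bound is taken from a recent preprint and is needed only for Theorem 19 and Corollary 21.

**Theorem 18** (Martin [14] for the upper bound, [19] for the lower bound) *The extension complexity of the spanning tree polytope of the complete graph on $p$ nodes is $O(p^3)$ and at least $p^{3-o(1)}$.*

**Theorem 19** *Let $G$ be the complete graph on $p$ nodes, and let $M$ be the graphic matroid of $G^{(l)}$ with the monomials of Definition 16. As $p\to\infty$, the following hold.*

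1. *For fixed $l$, the ratio $\operatorname{xc}(P_M^{\bar E,K})/\operatorname{xc}(P_M)$ tends to $l+1$.*
2. *For $l=p$, we have $\operatorname{xc}(P_M)=O(n)$ and $\operatorname{xc}(P_M^{\bar E,K})\ge n^{4/3-o(1)}$, where $n$ is the number of edges of $G^{(l)}$.*

*Proof* By Theorem 18, $p^{3-o(1)}\le h(N)=O(p^3)$. For fixed $l$ we have $n=O(p^2)=o(h(N))$, so the first statement follows from Lemma 17 and Proposition 3. For $l=p$ we have $n=\Theta(p^3)$, and the second statement follows from Lemma 17. □

The graphs $G^{(l)}$ have formulations much smaller than Martin's general bound $O(|W||E|)$. Combining that bound with Proposition 3 gives size $O(l|W||E|)$ for an arbitrary graph. Here the factor $l$ can be replaced by its logarithm.

The proof counts components by the edges leading towards a root, as in the interpretation of Martin's formulation in [7], see also [1]. The additional idea is to choose the roots among the ends of the edges in $\bar E$, so that a root nearly determines the levels at which it is used.

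**Theorem 20** *Let $M$ be the graphic matroid of a graph $(W,E)$. For all $\bar E$ and $K$ satisfying* (1),
$$\operatorname{xc}(P_M^{\bar E,K})=O\big(|E|\,(|W|+k\log(l+1))\big)=O\big(|W||E|\log(l+1)\big).$$

*Proof* We may assume that there are no isolated nodes. Note that $k<|W|$. By Theorems 1 and 2 it suffices to bound $\operatorname{rk}_+(\sigma)$.

For $j=1,\dots,l$ let $W_j$ be the set of ends of the edges in $\bar E_j\setminus\bar E_{j-1}$, and put
$$\Lambda_j=\{0,l+1\}\cup\big\{2^i\lfloor j/2^i\rfloor,\ 2^i\lceil j/2^i\rceil: i\in\mathbb N_0,\ 2^i\le l\big\}.$$
We write $[a,b)$ for $\{a,\dots,b-1\}$. Let $\Gamma$ consist of the following pairs of a node and an interval:

- $(o,[0,l+1))$ for $o\in W$;
- $(o,[j,c))$ and $(o,[c,j))$ for $j\in\{1,\dots,l\}$, $o\in W_j$ and $c\in\Lambda_j$.

Since $\sum_j|W_j|\le2k$, we have $|\Gamma|=O(|W|+k\log(l+1))$.

Fix $T\subseteq E$. Call $U\subseteq W$ a *$T$-component* if it is the node set of a component of $(W,T\cup\bar E_j)$ for some $j$. Components only merge as $j$ grows, so these $j$ form an interval $[a,b)$.

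**Claim 1** *The interval $[a,b)$ can be partitioned into at most two intervals $J$, each having a node $o\in U$ with $(o,J)\in\Gamma$.*

*Proof of Claim 1* If $a>0$, then $U$ is created by edges of $\bar E_a\setminus\bar E_{a-1}$, so $U$ meets $W_a$. Similarly, $U$ meets $W_b$ if $b\le l$. Thus $J=[a,b)$ works if $a=0$ or $b=l+1$.

Otherwise let $2^i$ be the largest power of two that divides some $c\in\{a,\dots,b\}$. Then $c$ is the only multiple of $2^i$ in this range, because one of any two consecutive multiples is divisible by $2^{i+1}$. Hence $c\in\Lambda_a\cap\Lambda_b$. We use $[a,c)$ with a node of $U\cap W_a$ and $[c,b)$ with a node of $U\cap W_b$. This proves Claim 1.

Fix such pairs for every $T$-component $U$ and call them the *labels* of $U$.

Now add a new node adjacent to all of $W$. Extend each forest $I$ by new edges to a fixed spanning tree $I^*$ of the enlarged graph. For distinct $v,o\in W$ let $f_I(v,o)$ be the first edge of the path from $v$ to $o$ in $I^*$.

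**Claim 2** *Let $I$ have level $j$, and choose a node $o_U$ in every component $U$ of $(W,T\cup\bar E_j)$. Then*
$$\sigma(T,I)=\sum_U\big|\{v\in U\setminus\{o_U\}: f_I(v,o_U)\notin T\cup\bar E_j\}\big|.$$

*Proof of Claim 2* Put $T'=T\cup\bar E_j$. By Observation 5, $\sigma(T,I)$ is the number of components of $(W,I\cap T')$ minus the number of components of $(W,T')$. Each component of $(W,I\cap T')$ inside $U$ is a subtree of $I^*$ and has a unique node nearest to $o_U$. A node $v\in U\setminus\{o_U\}$ is such a nearest node exactly if $f_I(v,o_U)\notin T'$. So the summand for $U$ counts all these components except the one containing $o_U$. This proves Claim 2.

For $(o,J)\in\Gamma$, a node $v\in W$ and an edge $f$ at $v$ in the enlarged graph, consider the product of the following two 0/1 vectors.

- The entry for $T$ is $1$ exactly if $f\notin T$ and $v$ lies in a $T$-component with label $(o,J)$.
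- The entry for a forest $I$ of level $j$ is $1$ exactly if $j\in J$, $v\ne o$ and $f=f_I(v,o)\notin\bar E_j$.

For given $T$, $v$ and $j$, exactly one label $(o,J)$ with $j\in J$ belongs to a $T$-component containing $v$. That component is the component of $v$ in $(W,T\cup\bar E_j)$, and the label is the same for all its nodes. By Claim 2 our rank-one matrices therefore sum to $\sigma$. There are $(2|E|+|W|)|\Gamma|\le4|E||\Gamma|$ of them. □

The spanning tree polytope is a face of a projection of the linearised polytope. Theorems 18 and 20 thus determine the exponent for complete graphs.

**Corollary 21** *Let $M$ be the graphic matroid of the complete graph on $p$ nodes. For all $\bar E$ and $K$ satisfying* (1),
$$p^{3-o(1)}\le\operatorname{xc}(P_M^{\bar E,K})=O(p^3\log(l+1)).$$

For a full chain along a spanning tree, the disjunction only gives $O(p^4)$.

## 5 Extensions and future work

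Theorem 14 determines $\varphi(K)$ exactly whenever $\nu_5(K)=\nu_2(K)$. In all other cases it does so within a factor of three, since taking every third member of a set counted by $\nu_2(K)$ shows $\nu_2(K)\le3\nu_5(K)$. If two degrees differ by one, then $\varphi(K)\le l$ by Proposition 3, so some condition on the degrees is needed for the factor $l+1$. We do not know whether differences of two, three or four suffice. In particular, $\varphi(\{2\})$ remains open. Our construction would cover difference four if there were sparse paving matroids of rank three with unbounded $h(N)/m$, but Lemma 8 does not provide these.

It is also open whether the logarithm can be removed from Theorem 15 or from Theorem 20. For graphs with $n$ edges and $\operatorname{xc}(P_M)=O(n)$, the worst-case extension complexity of the linearised polytope lies between $n^{4/3-o(1)}$ and $O(n^2)$. Finally, the degrees in Theorem 19 grow with the graph. It would be interesting to know whether graphic matroids can approach the factor $l+1$ for a fixed set $K$.

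## Appendix

*Proof of Lemma 8* Let $V=\{1,\dots,m\}$. Following Graham and Sloane [11], partition the $q$-subsets of $V$ according to their sum modulo $m$. A largest class $\mathcal C^*$ has at least $\binom mq/m$ members, and these meet pairwise in at most $q-2$ elements. So every $\mathcal C\subseteq\mathcal C^*$ defines a sparse paving matroid $N_{\mathcal C}$. Let $H$ be the maximum of $h(N_{\mathcal C})$ and put $d=m+H$. We encode each $\mathcal C$ by a $d\times d$ matrix whose entries come from a fixed set of at most $4d^3$ numbers.

Fix $\mathcal C$ and a factorisation (3), padded with zeros to length $H$. After scaling each coordinate, we may assume that it either has maximum $1$ over the vectors $w_B$ or vanishes in all $u_X$ and $w_B$. Then $w_B\in[0,1]^H$ for all bases $B$, and $u_C\in[0,q-1]^H$ for all $C\in\mathcal C$.

For $C\in\mathcal C$, a $q$-set $X$ and $w\in[0,1]^H$, define vectors in $\mathbb R^d$ by
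$$a_C=(\chi^C,u_C),\qquad\xi(X,w)=\Big(\chi^X-\frac{q-1}q\mathbf 1,\ w\Big).$$
Then $a_C^\top\xi(X,w)=|C\cap X|-(q-1)+u_C^\top w$, and consequently
$$a_C^\top\xi(B,w_B)=0\ \text{ for all bases }B,\qquad a_C^\top\xi(C,w)\ge1\ \text{ for all }w\in[0,1]^H. \tag{10}$$

Among the vectors $a_C$ choose a basis of their span whose parallelepiped has maximum volume. By Cramer's rule, every $a_C$ is a combination of these at most $d$ vectors with coefficients in $[-1,1]$. Round their entries down to multiples of $1/(4d^2)$, use them as rows, and add zero rows to obtain a $d\times d$ matrix $A$. The rounding leaves the first $m$ coordinates unchanged. It therefore changes a product with $\xi(X,w)$ by at most $H/(4d^2)\le1/(4d)$.

We claim that a $q$-set $X$ is a basis of $N_{\mathcal C}$ if and only if
$$\|A\,\xi(X,w)\|_\infty\le\frac1{4d}\quad\text{for some }w\in[0,1]^H. \tag{11}$$
If $X$ is a basis, then $w=w_X$ works by (10). Suppose that $X\in\mathcal C$ satisfies (11). Then each chosen vector, before rounding, has a product of absolute value at most $1/(2d)$ with $\xi(X,w)$. Hence $|a_X^\top\xi(X,w)|\le1/2$, contradicting (10).

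So $A$ determines $\mathcal C$. Each entry of $A$ takes one of at most $4(q-1)d^2+1\le4d^3$ values. Therefore $2^{|\mathcal C^*|}\le(4d^3)^{d^2}$, which is the asserted inequality for a matroid attaining $H$. The two special cases follow from $\binom m4/m=\Omega(m^3)$ and $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$. □
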